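\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\opt}{^{\mathrm{opt}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal F}

\title{Sharp Convergence Rates of Generalized SMO for\\
Support Vector Regression with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case speed of the generalized Sequential Minimal
Optimization (SMO) algorithm of Klopfenstein and Vaiter for Support Vector
Regression with linear constraints. Once a missing optimality condition is added
to the selection rule, the dual error after $k$ iterations is $O(k^{-1/5})$, the
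error on the estimator is $O(k^{-1/10})$, and the tolerance $\tau$ is met within
$O(\tau^{-5/3})$ iterations. The constants involve the $\ell_1$ distance to one
dual solution, but not the dimension, the number of constraints or any condition
number. We prove matching lower bounds for all three rates. The estimator also
converges for infinite families of constraints in a Hilbert space, even when no
Lagrange multiplier exists. Finally, reweighting one score brings the dual error
down to $O(\log^2k/k)$.
\end{abstract}

\section{Introduction}
Support Vector Regression (SVR) fits an affine function by penalizing the
residuals that fall outside a tube. Its coefficients are often known in advance
to be non-negative, ordered or of sum one. Klopfenstein and Vaiter \cite{KV} add
such linear constraints to the $\nu$-SVR \cite{Sch} and extend the SMO algorithm
\cite{Platt} to the resulting dual. Their main theorem states that the algorithm
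converges, for finitely many constraints in $\mathbb R^p$. They leave open its
rate and its extension to non-linear regression.

\paragraph{From SMO to generalized SMO}
Convergence of the classical SMO is established in \cite{KG,Lin}, and rates for
related greedy methods are given in \cite{LS,Kar,Ram}. The classical dual lives
in a box. A prior adds one unbounded multiplier per constraint, on which
generalized SMO acts as a greedy version of Hildreth's method \cite{Hil}. The
iterates may then become much larger than a dual solution.

\paragraph{Rates and conditioning}
Hildreth's method and cyclic coordinate descent converge linearly on a fixed
polyhedron \cite{IDP,WL,GI}. The rate depends on an error bound constant, such as
Hoffman's \cite{Hof}, which can be arbitrarily bad. The closest sublinear result
we know is the $O(1/k)$ rate of Locatello et al.\ \cite{Loc} for greedy methods
with away steps on a cone. Its constant contains the largest atomic norm reached
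by the iterates. Neither kind of bound tells what the size of a solution alone
guarantees.

\paragraph{Matching pursuit}
This question has been answered for equality constraints with unit rows and no
data term, where the algorithm is matching pursuit. DeVore and Temlyakov
\cite{DT} proved the rate $k^{-1/6}$ for the error in norm. Sil'nichenko
\cite{Sil} raised the exponent to about $0.182$, and Klusowski and Siegel
\cite{KS} showed that his exponent is sharp. We find that inequality constraints
are strictly harder: the sharp exponent becomes $1/10$.

\paragraph{Contributions}
The rule printed in \cite{KV} ignores complementary slackness and can stop at a
wrong point (Example~\ref{ex}). We complete it and keep the updates unchanged. We
then prove convergence without any constraint qualification, with explicit rates
that are uniform over the prior (Theorem~\ref{upper}). Our main technical result
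is that these rates are attained up to constant factors, on polyhedra with
well-scaled rows (Theorem~\ref{lower}). A weighted rule with the same updates is
optimal up to logarithmic factors (Theorem~\ref{weighted}).

\paragraph{Outline}
Section~\ref{sec:svr} presents the problem and its dual. Section~\ref{sec:smo}
gives the algorithm and the upper bounds. Section~\ref{sec:worst} contains the
lower bounds and the weighted rule. Proofs are in the appendices.

\paragraph{Notations}
$\mathcal H$ is a real Hilbert space with inner product $\ip{\cdot}{\cdot}$ and
norm $\|\cdot\|$. We write $x_+=\max(x,0)$, and a supremum of non-negative numbers
over an empty set is $0$. All statements about \cite{KV} refer to the arXiv
version of November 2019.

\section{Constrained Support Vector Regression}\label{sec:svr}
\subsection{Previous work: polyhedral priors}
Let $X_1,\dots,X_n\in\mathcal H$, $y\in\mathbb R^n$, $C>0$ and $\nu\in(0,1]$. The
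$\nu$-SVR objective is
\[
F(\beta)=\frac12\|\beta\|^2+C\min_{\beta_0\in\mathbb R,\ \epsilon\ge0}
\Big(\nu\epsilon+\frac1n\sum_{i=1}^n
\big(|\ip{X_i}{\beta}+\beta_0-y_i|-\epsilon\big)_+\Big).
\]
The constrained estimator solves
\begin{equation}\tag{P}\label{P}
\min_{\beta\in\mathcal H}F(\beta)\quad\text{subject to}\quad
\ip{A_j}{\beta}\le b_j\ (j\in\mathcal I),\qquad
\ip{\Gamma_j}{\beta}=d_j\ (j\in\mathcal J).
\end{equation}
The setting of \cite{KV} is $\mathcal H=\mathbb R^p$ with $\mathcal I$ and
$\mathcal J$ finite.

\subsection{The problem with arbitrarily many constraints}
We allow any index sets. We assume throughout that \eqref{P} is feasible, that
the rows $A_j,\Gamma_j$ are non-zero, and that for some $R>0$,
\[
\|A_j\|\le R,\qquad\|\Gamma_j\|\le R,\qquad\|X_i-X_{i'}\|\le R
\]
for all indices. Since $F$ is continuous and strongly convex, \eqref{P} has a
unique solution $\beta\opt$.

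Let $\cF$ be the set of $\theta=(\alpha,\alpha^*,\gamma,\mu)$ such that
$\gamma\in\mathbb R_+^{\mathcal I}$ and $\mu\in\mathbb R^{\mathcal J}$ have finite
support, $\alpha,\alpha^*\in[0,C/n]^n$, and
$\sum_i\alpha_i=\sum_i\alpha_i^*=C\nu/2$. Define the linear map
\[
\beta(\theta)=-\sum_i(\alpha_i-\alpha_i^*)X_i-\sum_j\gamma_jA_j+\sum_j\mu_j\Gamma_j .
\]
The dual problem is
\begin{equation}\tag{D}\label{D}
f\opt=\inf_{\theta\in\cF}f(\theta),\qquad
f(\theta)=\frac12\|\beta(\theta)\|^2+y^T(\alpha-\alpha^*)
+\sum_j\gamma_jb_j-\sum_j\mu_jd_j .
\end{equation}
The infimum need not be attained. We measure dual vectors with the norm
\[
|\theta|=\tfrac12\|\alpha\|_1+\tfrac12\|\alpha^*\|_1+\|\gamma\|_1+\|\mu\|_1 .
\]

\begin{proposition}\label{duality}
We have $f\opt=-F(\beta\opt)$, and for every $\theta\in\cF$,
\[
\tfrac12\|\beta(\theta)-\beta\opt\|^2\le f(\theta)-f\opt .
\]
If there are finitely many constraints, \eqref{D} has a solution.
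\end{proposition}

The finite case is in \cite{KV}. Appendix~\ref{app:duality} gives the extension.

\section{Generalized Sequential Minimal Optimization}\label{sec:smo}
\subsection{Previous work: four optimality scores}
With $\beta=\beta(\theta)$, the partial derivatives of $f$ are
\[
\nabla_{\alpha_i}f=-\nabla_{\alpha_i^*}f=y_i-\ip{X_i}{\beta},\quad
\nabla_{\gamma_j}f=b_j-\ip{A_j}{\beta},\quad
\nabla_{\mu_j}f=\ip{\Gamma_j}{\beta}-d_j .
\]
The algorithm of \cite{KV} compares the scores
\[
\Delta_1=\Big(\max_{\alpha_j>0}\nabla_{\alpha_j}f
-\min_{\alpha_i<C/n}\nabla_{\alpha_i}f\Big)_+,\quad
\Delta_3=\sup_j(-\nabla_{\gamma_j}f)_+,\quad
\Delta_4=\sup_j|\nabla_{\mu_j}f|,
\]
and the analogue $\Delta_2$ of $\Delta_1$ for $\alpha^*$. It minimizes $f$ exactly
over the pair or the variable with the largest score, and stops when no score
exceeds $\tau$.

\subsection{Optimality conditions}
These four scores can vanish away from the solution.

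\begin{example}\label{ex}
Take $\mathcal H=\mathbb R^2$, $n=1$ and $X_1=0$, so that $\alpha,\alpha^*$ are
fixed. Impose $-4\beta_1\le-4$ and $-\beta_1-\beta_2\le-3$, and let $\tau<2$.
From $\gamma=0$, the iterates are $\gamma=(1/4,0)$ and then $\gamma=(1/4,1)$. At
this point $\beta=(2,1)$ and $\nabla_\gamma f=(4,0)$, so the algorithm stops.
However, $\beta\opt=(3/2,3/2)$.
\end{example}

The convergence theorem of \cite{KV} therefore needs a correction: a positive
multiplier on a slack constraint must count as a violation. This is standard for
bound-constrained greedy descent \cite{Kar}. We set
\[
\Delta_5=\max_{j:\gamma_j>0}(\nabla_{\gamma_j}f)_+,\qquad
\Delta=\max(\Delta_1,\dots,\Delta_5).
\]

\subsection{Update rules and convergence}
\begin{definition}[Generalized SMO]\label{alg}
Start from $\theta^0\in\cF$ and write $\Delta^k=\Delta(\theta^k)$,
$\beta^k=\beta(\theta^k)$. If $\Delta^k=0$, set $\theta^{k+1}=\theta^k$.
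Otherwise choose a score and indices that attain $\Delta^k$. Let $\xi^k$ be the
direction whose only non-zero entries are
\begin{enumerate}
\item for $\Delta_1$, $+1$ at the minimizing $\alpha_i$ and $-1$ at the
maximizing $\alpha_j$, and likewise for $\Delta_2$;
\item for $\Delta_3$, $+1$ at $\gamma_j$, and for $\Delta_5$, $-1$ at $\gamma_j$;
\item for $\Delta_4$, $-\operatorname{sign}(\nabla_{\mu_j}f)$ at $\mu_j$.
\end{enumerate}
Call $\sigma_k=-\ip{\nabla f(\theta^k)}{\xi^k}$ the \emph{slope}, and let
$\bar s_k\in(0,\infty]$ be the largest feasible step along $\xi^k$. Set
\[
\theta^{k+1}=\theta^k+s_k\xi^k,\qquad
s_k=\min\big(\sigma_k/\|\beta(\xi^k)\|^2,\ \bar s_k\big),
\]
with $\sigma_k/0=\infty$. The update is \emph{clipped} if
$s_k<\sigma_k/\|\beta(\xi^k)\|^2$. The stopping time is
$k_\tau=\inf\{k:\Delta^k\le\tau\}$.
\end{definition}

These are the closed-form updates of \cite{KV}, and $\sigma_k=\Delta^k$. We assume
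that $\Delta^k$ is attained. This holds for finite families, and for families
indexed continuously by a compact set. It also holds for a closed convex set
described by all the half-spaces with unit normal that contain it, since the
projection gives a most violated half-space.

To state the rates, let $\bar n=n+\#\{j:\gamma^0_j>0\}$, and for $D>0$ let
\[
f_D=\inf\{f(\theta):\theta\in\cF,\ |\theta-\theta^0|\le D\}.
\]
Thus $f_D=f\opt$ as soon as one dual solution lies within distance $D$ of
$\theta^0$.

\begin{theorem}\label{upper}
Let $D>0$ and $H\ge\max(f(\theta^0)-f_D,\ R^2D^2)$. Every run of generalized SMO
has the following properties.
\begin{enumerate}
\item For all $k\ge1$,
\[
f(\theta^k)-f_D\le4H\Big(\frac{\bar n}{k}\Big)^{1/5}
\quad\text{and}\quad f(\theta^k)-f_D\le(H^2D\Delta^k)^{1/3}.
\]
\item If $f_D=f\opt$, then for $k\ge1$ and $0<\tau\le H/D$,
\[
\|\beta^k-\beta\opt\|\le3\sqrt H\Big(\frac{\bar n}{k}\Big)^{1/10}
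\quad\text{and}\quad k_\tau\le44\,\bar n\Big(\frac{H}{D\tau}\Big)^{5/3}.
\]
\item Whether or not \eqref{D} has a solution, $f(\theta^k)\to f\opt$,
$\|\beta^k-\beta\opt\|\to0$, and $k_\tau<\infty$ for every $\tau>0$.
\item With finitely many constraints, $\theta^k$ converges R-linearly to a
solution of \eqref{D}, at a rate that depends on the instance.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Let $h$ be the dual error and let $B$ be
$D$ plus the distance travelled. We show that $h\le\Delta B$ and that $h^2B$ never
increases, which bounds $\Delta$ from below by a multiple of $h^3$. Potentials of
this kind come from DeVore and Temlyakov \cite{DT}; see \cite{Tem} for convex
objectives. Clipped pair updates are handled by a quantitative form of Lin's
counting argument \cite{Lin}. Part~4 adds the usual error bound argument, and is
included to recover the full conclusion stated in \cite{KV}.

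The theorem also covers non-linear regression. Let $\mathcal H$ be the space of a
Gaussian kernel $K$ on $\mathbb R$. Monotonicity on the whole interval $[0,1]$ is
the family $A_x=-\partial_xK(x,\cdot)$, $b_x=0$, $x\in[0,1]$. The algorithm only
uses inner products between data and rows, which are values and derivatives of
$K$. It converges to the exactly constrained estimator, without the tightening of
constraints used in \cite{AS}. For Dykstra's projection method, convergence with
infinitely many sets goes back to \cite{HD}.

\section{Worst-case performance}\label{sec:worst}
\subsection{Lower bounds}
For matching pursuit, the potential of \cite{DT} does not give the true exponent.
With inequality constraints, ours does.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. For all
$n,C,\nu$ and every integer $T\ge1$, there are a finite-dimensional instance and a
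starting point with $\gamma^0=0$ such that:
\begin{enumerate}
\item there are at most $T+3$ constraints, all inequalities, and
$\frac12\le\|A_j\|^2\le1$;
\item Theorem~\ref{upper} applies with $R=D=H=1$ and $f_D=f\opt$;
\item when ties go to the smallest index, for all $0\le k\le T$,
\[
f(\theta^k)-f\opt\ge c(k+1)^{-1/5}\quad\text{and}\quad\Delta^k\ge c(k+1)^{-3/5};
\]
\item on the same run, $\|\beta^T-\beta\opt\|\ge cT^{-1/10}$.
\end{enumerate}
Moreover, a single instance in $\ell_2$, with countably many such rows, satisfies
2 and 3 for all $k$.
\end{theorem}

For fixed $n$, the worst cases over all priors with $\gamma^0=0$, $R=D=H=1$ and
$f_D=f\opt$ are therefore
\[
f(\theta^k)-f\opt=\Theta(k^{-1/5}),\qquad
\|\beta^k-\beta\opt\|=\Theta(k^{-1/10}),\qquad k_\tau=\Theta(\tau^{-5/3}).
\]
The data play no role in the construction, so these are also the exact rates of
the greedy Hildreth method.

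The proof is in Appendix~\ref{app:lower}. Two constraints determine the solution,
but they are never selected. The algorithm follows a long chain of other
constraints instead. Hidden rows, and rows built along the run with one fresh
coordinate each, are devices from the lower bounds for matching pursuit
\cite{LT,KS}. The new ingredient is a family of coordinate bounds, which we call
caps. They are slack at the solution, but the chain makes their multipliers
positive. The caps thus store dual error, and release it one after another at the
slowest pace that the potential allows.

\subsection{A weighted selection rule}
The slow rate comes from the growth of $\|\gamma\|_1$, which a small change
prevents. Write each equality as two inequalities, start with $\gamma^0=0$, and
fix any $\omega>0$. The \emph{weighted rule} selects a score attaining
\[
\widetilde\Delta=\max\big(\Delta_1,\ \Delta_2,\ \Delta_3,\
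(1+\|\gamma\|_1/\omega)\Delta_5\big)
\]
and then performs the update of Definition~\ref{alg}.

\begin{theorem}\label{weighted}
Let $D>0$, $E=C\nu+D+\omega$ and $H\ge\max(f(\theta^0)-f_D,\ R^2E^2)$. Under the
weighted rule, for every integer $M\ge1$,
\[
f(\theta^k)-f_D\le2^{-M}H\quad\text{whenever}\quad k>228\,n(E/\omega)^2M^22^M .
\]
In particular, if $f_D=f\opt$ for some $D$, the dual error is $O(\log^2k/k)$.
\end{theorem}

The proof is in Appendix~\ref{app:weighted}. The rule does not need to know $D$.
Speeding up a greedy expansion by revising earlier coefficients is the idea of
Livshits' recursive greedy algorithm \cite{Liv}.

No selection rule can guarantee a better order than $1/k$. Indeed, take $X_i=0$
and the constraints $\beta_j\ge1/(2k)$ in $\mathbb R^{2k}$, for which
$\|\gamma\opt\|_1=1$. After $k$ updates from $\gamma=0$, at least $k$ coordinates
of $\beta$ are still zero. The dual error is then at least $1/(8k)$ by
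Proposition~\ref{duality}.

\section{Conclusion}
With a complete optimality score, generalized SMO converges for every feasible
prior on which a most violating variable can be selected. Its exact worst-case
exponents are $1/5$ for the dual error, $1/10$ for the estimator and $5/3$ for the
stopping time. One weight in the selection rule restores a nearly optimal rate.

Our lower bounds are sharp in $k$ and $\tau$. We have not shown that the
dependence on $n$ is optimal, and we have made no attempt to optimize $c$. We also
do not know whether the logarithms in Theorem~\ref{weighted} are needed.

\appendix
\section{Proof of Proposition~\ref{duality}}\label{app:duality}
Let $\beta$ be feasible, $\theta\in\cF$, $\epsilon\ge0$, $\beta_0\in\mathbb R$ and
$r_i=\ip{X_i}{\beta}+\beta_0-y_i$. Then
\[
\sum_i(\alpha_i-\alpha_i^*)(\ip{X_i}{\beta}-y_i)=\sum_i(\alpha_i-\alpha_i^*)r_i
\le C\nu\epsilon+\frac Cn\sum_i(|r_i|-\epsilon)_+ .
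\]
Add to the left side the non-positive quantity
$\sum_j\gamma_j(\ip{A_j}{\beta}-b_j)-\sum_j\mu_j(\ip{\Gamma_j}{\beta}-d_j)$, and
minimize over $\beta_0$ and $\epsilon$. This gives
\begin{equation}\label{weak}
F(\beta)+f(\theta)\ge\tfrac12\|\beta-\beta(\theta)\|^2 .
\end{equation}
It remains to prove $f\opt\le-F(\beta\opt)$.

For a finite set $S$ of constraints, let $\beta_S$ minimize $F$ subject to $S$.
This is a convex quadratic program in the span of the data and of the rows in $S$.
Quadratic programming duality gives a dual point $\theta_S$, with multipliers
supported on $S$, such that $f(\theta_S)=-F(\beta_S)$. The Lagrangian dual,
computed in \cite{KV}, requires $\sum\alpha_i=\sum\alpha_i^*\le C\nu/2$. Adding
equal amounts to $\alpha_i$ and $\alpha_i^*$ does not change $f$, and since
$\nu\le1$ we can reach equality inside the box. So we may take $\theta_S\in\cF$.
This settles the finite case.

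For $S\subset S'$, strong convexity gives
$\frac12\|\beta_{S'}-\beta_S\|^2\le F(\beta_{S'})-F(\beta_S)$. The values
$F(\beta_S)$ increase with $S$ and are at most $F(\beta\opt)$, so the net
$(\beta_S)$ is Cauchy. Its limit satisfies every constraint. By continuity,
$\sup_SF(\beta_S)\ge F(\beta\opt)$, which is the required inequality. \qed

\section{Proof of Theorem~\ref{upper}}\label{app:upper}
Write $h_k=f(\theta^k)-f_D$. Every direction satisfies $|\xi^k|=1$ and
$\|\beta(\xi^k)\|\le R$. Hence an unclipped update has $s_k\ge\sigma_k/R^2$, and
every update satisfies
\begin{equation}\label{descent}
h_k-h_{k+1}=s_k\sigma_k-\tfrac12s_k^2\|\beta(\xi^k)\|^2\ge\tfrac12s_k\sigma_k .
\end{equation}

\begin{lemma}\label{convex}
For $\theta,\theta'\in\cF$, we have
$f(\theta)-f(\theta')\le\Delta(\theta)\,|\theta-\theta'|$.
\end{lemma}
\begin{proof}
By convexity it suffices to bound $\ip{\nabla f(\theta)}{\theta-\theta'}$. If
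$\alpha_i>\alpha_i'$ then $\alpha_i>0$, and if $\alpha_i<\alpha_i'$ then
$\alpha_i<C/n$. The positive and negative parts of $\alpha-\alpha'$ both have mass
$\frac12\|\alpha-\alpha'\|_1$. So this block contributes at most
$\frac12\Delta_1\|\alpha-\alpha'\|_1$, and similarly for $\alpha^*$. The coordinate
$\gamma_j$ contributes at most $\Delta_3|\gamma_j-\gamma_j'|$ if
$\gamma_j\le\gamma_j'$, and at most $\Delta_5|\gamma_j-\gamma_j'|$ otherwise. The
last block contributes at most $\Delta_4\|\mu-\mu'\|_1$.
\end{proof}

In particular, $\Delta^k=0$ only at a solution of \eqref{D}.

\begin{lemma}\label{potential}
For all $k$, $h_k^3\le H^2D\Delta^k$.
\end{lemma}
\begin{proof}
We may assume $h_k>0$. Let $B_r=D+\sum_{q<r}s_q$. Lemma~\ref{convex} gives
$h_r\le\Delta^rB_r$. For $r<k$, \eqref{descent} with $\sigma_r=\Delta^r$ yields
\[
h_{r+1}\le h_r\Big(1-\frac{s_r}{2B_r}\Big)\le h_re^{-s_r/(2B_r)},\qquad
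B_{r+1}\le B_re^{s_r/B_r}.
\]
Thus $h_k^2B_k\le h_0^2D\le H^2D$, and
$h_k^3\le\Delta^kB_kh_k^2\le H^2D\Delta^k$.
\end{proof}

Call an update \emph{regular} unless it is a clipped update of $\gamma$. A clipped
update of $\gamma$ removes an index from its support, and only regular updates add
one. So if $N_k$ of the first $k$ updates are regular, then
\begin{equation}\label{drop}
k\le2N_k+\bar n-n .
\end{equation}
This is the usual count of drop steps \cite{Loc,Kar}. The next lemma also holds
for the weighted rule, since it does not depend on how the block is chosen.

\begin{lemma}\label{count}
If iterations $k,\dots,k'$ all have slope at least $\delta>0$, the number of
regular ones among them is at most
\[
3n\big(1+2R^2(h_k-h_{k'})/\delta^2\big).
\]
\end{lemma}
\begin{proof}
Cut these iterations into consecutive segments, closing a segment as soon as its
steps add up to at least $\delta/R^2$. Every segment but the last ends before
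iteration $k'$ and decreases $f$ by at least $\delta^2/(2R^2)$, by
\eqref{descent}. It suffices to show that a segment has at most $2n+1$ regular
updates. An unclipped update closes its segment, so there is at most one.

Two iterations $r<r'$ of a segment satisfy $\|\beta^r-\beta^{r'}\|<\delta/R$. Each
difference $\nabla_{\alpha_j}f-\nabla_{\alpha_i}f$ therefore changes by less than
$\delta$ between them. Suppose that iteration $r'$ increases $\alpha_i$ and
decreases $\alpha_j$. Then $\nabla_{\alpha_j}f>\nabla_{\alpha_i}f$ at all earlier
iterations of the segment. We claim that none of them increased $\alpha_j$ or
decreased $\alpha_i$.

Otherwise let $r$ be the last one that did. It did not do both, because its slope
is positive. If it increased $\alpha_j$, then $i$ was not eligible for the minimum
in $\Delta_1$, so $\alpha_i^r=C/n$. As $\alpha_i^{r'}<C/n$, some iteration strictly
between $r$ and $r'$ decreased $\alpha_i$, against the choice of $r$. If it
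decreased $\alpha_i$, then $\alpha_j^r=0$, and we reach a contradiction in the same
way.

Hence each coordinate of $\alpha$, and likewise of $\alpha^*$, is monotone on a
segment. A clipped pair update sends one of these $2n$ coordinates to a bound,
where it stays until the segment ends. There are thus at most $2n$ such updates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
\emph{Part 1.} The second bound is Lemma~\ref{potential}. For $m\ge1$, say that
iteration $r$ has \emph{level} $m$ if $2^{-m}H<h_r\le2^{1-m}H$. The iterations of
level $m$ are consecutive, and their slopes are at least $8^{-m}H/D$ by
Lemma~\ref{potential}. By Lemma~\ref{count} and $R^2D^2\le H$, at most
$3n(1+2\cdot32^m)$ of them are regular. Levels $1,\dots,M$ therefore contain at
most $7n\,32^M$ regular updates. If $h_k>0$ and $k$ has level $M$, then
\eqref{drop} gives $k\le14\bar n\,32^M$. Hence
\[
h_k\le2^{1-M}H\le2H(14\bar n/k)^{1/5}\le4H(\bar n/k)^{1/5}.
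\]

\emph{Part 2.} The bound on $\beta^k$ follows from Part~1 and
Proposition~\ref{duality}. Let $\rho=H/(D\tau)\ge1$, and let $M\ge0$ be the largest
integer with $8^M\le\rho$. Levels $1,\dots,M$ contain at most $7n\rho^{5/3}$
regular updates. The other iterations $r<k_\tau$ have $0\le h_r\le2H\rho^{-1/3}$
and slope at least $\tau$. By Lemma~\ref{count}, at most
$3n(1+4\rho^{5/3})\le15n\rho^{5/3}$ of them are regular. Now \eqref{drop} gives
$k_\tau\le44\bar n\rho^{5/3}$.

\emph{Part 3.} Part~1 gives $\lim_kf(\theta^k)\le f_D$ for every $D$, and
$f_D\to f\opt$ as $D\to\infty$. Proposition~\ref{duality} then gives
$\beta^k\to\beta\opt$. Since $f$ is bounded below, Lemma~\ref{count} with
$\delta=\tau$ and \eqref{drop} show that $k_\tau<\infty$.

\emph{Part 4.} Fix a solution $\theta\opt$ and take $D$ with $f_D=f\opt$. On $\cF$,
\[
f(\theta)-f\opt=\tfrac12\|\beta(\theta)-\beta\opt\|^2
+\ip{\nabla f(\theta\opt)}{\theta-\theta\opt},
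\]
and both terms are non-negative. So the solutions are the points of the polyhedron
$\cF$ where $\beta(\theta)=\beta\opt$ and the second term vanishes. By Hoffman's
theorem \cite{Hof}, the distance to the solution set of a consistent finite system
of linear equations and inequalities is at most a constant times the violation.
Since $h_k\le h_0$, the distance from $\theta^k$ to the solution set is at most
$\kappa\sqrt{h_k}$ for some $\kappa>0$. Lemma~\ref{convex} gives
$\Delta^k\ge\sqrt{h_k}/\kappa$, and \eqref{descent} gives
$s_k\le4\kappa(\sqrt{h_k}-\sqrt{h_{k+1}})$. Thus $\theta^k$ converges to a solution
$\bar\theta$, with $|\theta^k-\bar\theta|\le4\kappa\sqrt{h_k}$. By
Lemma~\ref{count}, each level now has at most $3n(1+2R^2\kappa^2)$ regular updates.
With \eqref{drop}, this shows that $h_k$ decays geometrically.
\end{proof}

\section{Proof of Theorem~\ref{lower}}\label{app:lower}
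We build an instance in $\ell_2$, and truncate and rescale it at the end.

\subsection{Reduction to the block $\gamma$}
Take any data of diameter at most $1$ in a subspace orthogonal to all the rows.
Start $(\alpha,\alpha^*)$ at a solution of the dual problem without prior. The
objective separates, and $\Delta_1=\Delta_2=0$ at every iteration. We can thus
ignore the data and work with $\beta=-\sum_a\gamma_aa$, where $a$ ranges over the
rows.

Fix a vector $u^0$ and put $u=u^0+\beta$. Every constraint will have the form
$\ip au\le w(a)$ with $w(a)\ge0$, that is, $b_a=w(a)-\ip a{u^0}$. Up to an additive
constant,
\begin{equation}\label{gap}
f=\tfrac12\|u\|^2+\sum_a\gamma_aw(a).
\end{equation}
We call $-\nabla_{\gamma_a}f=\ip au-w(a)$ the \emph{residual} of $a$. The score of
$a$ is the absolute value of its residual if $\gamma_a>0$, and the positive part
otherwise.

\subsection{Parameters}
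Let $N\ge J\ge20^4$ be integers. Until Section~\ref{sec:end}, implied constants are
absolute, and in particular independent of $J$ and $N$. We take for $J$ a
sufficiently large absolute constant. For $j\ge J$, let $c_j=1/20$ if $N<j\le2N$,
and $c_j=j^{-1/4}$ otherwise. Then $j^{-1/4}\le c_j\le1/20$ and
$\sum_jc_j/j=O(1)$. Set $P_J=J^{-3/2}$ and
\[
q_j=\tfrac32(1+2c_j)P_j,\qquad P_{j+1}=P_j-q_j/j,\qquad w_j=\sqrt{c_jq_j}.
\]
Since $1-\frac3{2j}\le(1+\frac1j)^{-3/2}$, the sequence $j^{3/2}P_j$ is
non-increasing. The increments of its logarithm are $-3c_j/j+O(j^{-2})$.
Consequently,
\begin{gather}
P_j\asymp j^{-3/2},\quad P_j\le j^{-3/2},\quad P_{20j}\le\frac{P_j}{80},\quad
\frac{P_{j+1}}{P_j}=1-O(1/j),\label{par1}\\
\sum_{i\ge j}\frac{q_i}i=P_j,\qquad
w_j\le\frac{q_j}{w_j}=\sqrt{q_j/c_j}\le2j^{-5/8}.\label{par2}
\end{gather}

Let $(\varepsilon_i)_{i\ge J}$ and $(e_t)_{t\ge0}$ together form an orthonormal
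basis. Let $v_i$ be the piecewise affine function on $[0,\infty)$ that interpolates
\[
v_i(0)=0,\qquad v_i(i)=q_i/w_i,\qquad v_i(i+1)=w_i,\qquad v_i(i+2)=0
\]
and vanishes afterwards. Put $v(x)=\sum_iv_i(x)\varepsilon_i$. This curve is affine
between consecutive integers. For $l\ge J$, define
\begin{align*}
g_l&=v(l)-v(l+1)=w_{l-1}\varepsilon_{l-1}+(1-c_l)\frac{q_l}{w_l}\varepsilon_l
-\sum_{i>l}\frac{q_i}{iw_i}\varepsilon_i,\\
g_*&=\frac{v(J)}{2J}=\frac12\sum_{i\ge J}\frac{q_i}{iw_i}\varepsilon_i .
\end{align*}
Here and below, terms with index less than $J$ are omitted. Let $G$ be the set of
all these vectors. By \eqref{par2},
\begin{equation}\label{tail}
\sum_{i\ge j-1}|\ip g{\varepsilon_i}|=O(j^{-5/8})\qquad(g\in G,\ j\ge J).
\end{equation}
In particular, every $g\in G$ has $\ell_1$ norm at most $1/2$.

\begin{lemma}\label{ideal}
Let $j\ge J$, $x\in[j,j+1)$ and $z=\sum_i\min(v_i(x),w_i)\varepsilon_i$. Then
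\[
-(1+O(1/j))P_j\le\ip gz\le0.68P_j\qquad(g\in G).
\]
Moreover, $\ip{g_l}z\ge(\frac12+c_l)P_l$ if $x\in[l,l+1]$.
\end{lemma}
\begin{proof}
Let $\zeta_i=\min(v_i(x)/w_i,1)\in[0,1]$. We have $\zeta_i=0$ for $i\le j-2$ and
$\zeta_j=1$. For $i>j$ we have $v_i(x)/w_i=x/(c_ii)$. Hence $\zeta_i=1$ for
$j\le i\le20j$. Now
\[
\ip{g_l}z=c_{l-1}q_{l-1}\zeta_{l-1}+(1-c_l)q_l\zeta_l-\sum_{i>l}\frac{q_i}i\zeta_i,
\qquad\ip{g_*}z=\frac12\sum_i\frac{q_i}i\zeta_i .
\]
Since $0\le\sum_i\zeta_iq_i/i\le(1+O(1/j))P_j$, we get the lower bound for all $g$
and the upper bound for $g_*$. If $l\le j-2$, then $\ip{g_l}z\le0$. If $l\ge j-1$,
the sum over $i>l$ is at least $P_{l+1}-P_{20j}$, so
\[
\ip{g_l}z\le0.0825P_{l-1}+1.575P_l-P_{l+1}+P_j/80\le(0.67+O(1/j))P_j .
\]
Finally, $x\in[l,l+1]$ implies $\zeta_l=1$, and then
\[
\ip{g_l}z\ge(1-c_l)q_l-P_l=(\tfrac12+\tfrac32c_l-3c_l^2)P_l\ge(\tfrac12+c_l)P_l .
\qedhere
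\]
\end{proof}

\subsection{The constraints}
Cut each interval $[j,j+1]$, $j\ge J$, into $m_j=\lceil1/(2P_j)\rceil$ equal parts.
Let $J=x_1<x_2<\cdots$ be the resulting points, $\eta_t=x_{t+1}-x_t$ and
$j_t=\lfloor x_t\rfloor$. By \eqref{par1},
\begin{equation}\label{mesh}
\eta_t\le2P_{j_t},\qquad1\le\eta_t/\eta_{t+1}\le1+O(1/j_t).
\end{equation}
Set $\pi_1=(\eta_1P_J/2)^{1/2}$ and $u^0=v(J)+\pi_1e_1$. Positive numbers
$\pi_2,\pi_3,\dots$ will be chosen along the run. There are three families of
constraints.
\begin{itemize}
\item The \emph{caps} are $\ip{\varepsilon_i}u\le w_i$ for $i\ge J$. Their
multipliers are denoted by $\lambda_i$.
\item The \emph{chain} is $\ip{a_t}u\le0$ for $t\ge1$, where
$a_t=g_{j_t}+(\pi_te_t-\pi_{t+1}e_{t+1})/\eta_t$.
\item The \emph{hidden} constraints are $\ip{a_\pm}u\le0$, where
$a_\pm=u^0/(2J)\pm e_0/\sqrt2$.
\end{itemize}
Fix an enumeration of their labels in advance, and use it to break ties.

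We have $\|u^0/(2J)\|^2\le1/2$, so $\frac12\le\|a_\pm\|^2\le1$. Giving multiplier
$J$ to both hidden constraints and $0$ to all others yields $u=0$ and makes
\eqref{gap} vanish. This is therefore a dual solution, at distance $2J$ from the
start. It follows that \eqref{gap} is exactly the dual error, that its initial
value is at most $J^2$, and that $u=\beta-\beta\opt$.

\subsection{The run of the algorithm}
Say that the algorithm is in \emph{state} $t$ if $a_r$ has multiplier $\eta_r$ for
$r<t$, and all other chain and hidden multipliers are zero. The cap multipliers may
be any finitely supported non-negative numbers. The run starts in state $1$. Since
$\eta_rg_{j_r}=v(x_r)-v(x_{r+1})$, telescoping shows that in state $t$,
\[
u=\bar u+\pi_te_t,\qquad\bar u=v(x_t)-\sum_i\lambda_i\varepsilon_i .
\]
The chain and hidden residuals are therefore
\begin{equation}\label{res}
\begin{aligned}
\ip{a_r}u&=\ip{g_{j_r}}{\bar u}+\mathbf 1_{r=t}\frac{\pi_t^2}{\eta_t}
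-\mathbf 1_{r=t-1}\frac{\pi_t^2}{\eta_{t-1}},\\
\ip{a_\pm}u&=\ip{g_*}{\bar u}+\mathbf 1_{t=1}\frac{\pi_1^2}{2J}.
\end{aligned}
\end{equation}
No score in state $t$ depends on $\pi_{t+1},\pi_{t+2},\dots$, and neither does any
cap update. We may thus choose $\pi_{t+1}$ at the moment when $a_t$ is selected.

\begin{lemma}\label{run}
The numbers $\pi_t$ can be chosen so that the algorithm goes through the states
$1,2,\dots$ in order, and spends finitely many iterations in each. In state $t$ we
have $\Delta\ge P_{j_t}$. Moreover, $\frac12\le\|a_t\|^2\le1$ for all $t$.
\end{lemma}
\begin{proof}
We argue by induction, with the additional hypothesis
\begin{equation}\label{inv}
\tfrac12P_{j_t}\le\pi_t^2/\eta_t\le\tfrac34P_{j_t},
\end{equation}
which holds for $t=1$. Consider an iteration in state $t$. Write $j=j_t$ and
$v_i=v_i(x_t)$, and let $z$ be as in Lemma~\ref{ideal} with $x=x_t$.

\emph{The caps.} Cap $i$ has residual $v_i-\lambda_i-w_i$. Updating it sets
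$\lambda_i=(v_i-w_i)_+$. This makes its score zero and leaves the other cap scores
unchanged. For large $i$ we have $\lambda_i=0$ and $v_i/w_i=x_t/(c_ii)<1$, so only
finitely many caps have a positive score. Hence only finitely many cap updates can
occur in a row. Let $S$ be the largest cap score. Checking the cases $v_i\ge w_i$
and $v_i<w_i$ gives
\begin{equation}\label{err}
|\ip{\bar u-z}{\varepsilon_i}|=|\lambda_i-(v_i-w_i)_+|\le S\qquad(i\ge J).
\end{equation}

\emph{Case 1: $S>4P_j$.} By \eqref{mesh} and \eqref{inv}, the terms containing
$\pi_t$ in \eqref{res} have size at most $\frac34P_j$. By Lemma~\ref{ideal} and
\eqref{err}, every chain or hidden residual has absolute value at most
$2P_j+S/2<S$. So a cap is selected, and $\Delta=S\ge P_j$.

\emph{Case 2: $S\le4P_j$.} For $i\le j-2$ we have $v_i=0$ and
$w_i^2\ge j^{-1/4}P_j>16P_j^2$. If $\lambda_i$ were positive, cap $i$ would have
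score $\lambda_i+w_i>S$. So $\lambda_i=0$, and $\bar u-z$ is supported on
$i\ge j-1$. By \eqref{tail} and \eqref{err},
\[
\ip g{\bar u}=\ip gz+O(j^{-5/8})P_j\qquad(g\in G).
\]
Since $c_j\ge j^{-1/4}$ and $J$ is large, Lemma~\ref{ideal} gives
\begin{equation}\label{cur}
(\tfrac12+\tfrac12j^{-1/4})P_j\le\ip{g_j}{\bar u}\le0.7P_j .
\end{equation}
By \eqref{res} and \eqref{inv}, the residual of $a_t$ is at least
$(1+\frac12j^{-1/4})P_j$.

If $t>1$, then $x_t\in[j_{t-1},j_{t-1}+1]$, so
$0\le\ip{g_{j_{t-1}}}{\bar u}\le0.7P_j$. The residual of $a_{t-1}$ then has
absolute value at most $\frac34P_j$. All other chain and hidden residuals have
absolute value at most $(1+O(j^{-5/8}))P_j$, which is smaller than the residual of
$a_t$. Hence the algorithm selects a cap or $a_t$, and $\Delta\ge P_j$.

\emph{The chain update.} After finitely many cap updates, $a_t$ is selected, and
this happens in Case~2. With the value of $\bar u$ at that iteration, define
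\[
\pi_{t+1}^2=\eta_t\big(\ip{g_j}{\bar u}-\eta_t\|g_j\|^2\big).
\]
By \eqref{tail} and \eqref{mesh}, $\eta_t\|g_j\|^2=O(j^{-5/4})P_j$. So \eqref{cur}
gives $\frac12P_j\le\pi_{t+1}^2/\eta_t\le0.7P_j$. With \eqref{par1} and
\eqref{mesh}, this proves \eqref{inv} for $t+1$. Furthermore,
\[
\eta_t\|a_t\|^2=\eta_t\|g_j\|^2+\frac{\pi_t^2+\pi_{t+1}^2}{\eta_t}
=\ip{g_j}{\bar u}+\frac{\pi_t^2}{\eta_t}=\ip{a_t}u .
\]
The exact step along $a_t$ therefore has length $\eta_t$, and it leads to state
$t+1$. Finally, $P_j\le\ip{a_t}u\le1.45P_j$, so
$\|a_t\|^2=m_j\ip{a_t}u\in[\frac12,1]$.
\end{proof}

\subsection{End of the proof}\label{sec:end}
Now $J$ is fixed, and constants may depend on it, but not on $N$ or $T$. Suppose
that iteration $k$ is in state $t$, and let $j=j_t$. Then
$k\ge\sum_{l=J}^{j-1}m_l\ge\frac12\sum_{l=J}^{j-1}l^{3/2}$. Hence
\begin{equation}\label{stage}
j\le C_1(k+1)^{2/5}
\end{equation}
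for a constant $C_1\ge J$.

\emph{The score.} Lemma~\ref{run} gives $\Delta^k\ge P_j\gtrsim(k+1)^{-3/5}$.

\emph{The dual error.} For $j<i<20j$ we have $v_i=v_i(x_t)\ge w_i$. Coordinate $i$
contributes to \eqref{gap} the amount
\[
\tfrac12(v_i-\lambda_i)^2+w_i\lambda_i\ge w_iv_i-\tfrac12w_i^2
\ge\tfrac12w_iv_i=\frac{x_tq_i}{2i}.
\]
Summing over these $i$, we obtain
\begin{equation}\label{gaplow}
f(\theta^k)-f\opt\ge\frac j2(P_{j+1}-P_{20j})\gtrsim j^{-1/2}\gtrsim(k+1)^{-1/5}.
\end{equation}
Both bounds hold for all $k$, whatever the choice of $N$.

\emph{The estimator.} Choose $N=\lceil C_1(T+1)^{2/5}\rceil$ and take $k=T$. Then
$j\le N$ by \eqref{stage}. The run does not depend on the data, so we may apply
Theorem~\ref{upper} with $n=1$, $R=1$, $D=2J$ and $H=4J^2$. Combined with
\eqref{gaplow}, it gives $j^{-1/2}\lesssim T^{-1/5}$, that is, $j\gtrsim N$.

For $N<i\le2N$ we have $x_t<i$, so $v_i$ has only increased during the run. The
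multiplier $\lambda_i$ is zero or equals an earlier value of $(v_i-w_i)_+$.
Therefore
\[
\ip u{\varepsilon_i}=v_i-\lambda_i\ge\min(v_i,w_i)=w_i\min(1,20x_t/i)\gtrsim w_i .
\]
In this range $w_i^2=q_i/20\asymp N^{-3/2}$. It follows that
\[
\|\beta^T-\beta\opt\|^2=\|u\|^2\gtrsim N^{-1/2}\gtrsim T^{-1/5}.
\]

\emph{Truncation and scaling.} Keep only $a_+$, $a_-$ and the constraints selected
at iterations $0,\dots,T$, in their original order. These are at most $T+3$ rows,
and we restrict the space to the span of the rows and the data. The iterates and
the scores $\Delta^k$ are unchanged for $k\le T$. So are $f\opt$ and $\beta\opt$,
because the hidden constraints are kept.

Finally, in either the finite or the infinite instance, divide every $b_a$ by $2J$.
This divides $\gamma^k$, $\Delta^k$ and $\beta^k-\beta\opt$ by $2J$, and the dual
error by $4J^2$. We may then take $R=D=H=1$. \qed

\section{Proof of Theorem~\ref{weighted}}\label{app:weighted}
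Write $h_r=f(\theta^r)-f_D$ and suppose that $h_k>2^{-M}H$. Let $\theta\in\cF$
satisfy $|\theta-\theta^0|\le D$, so that its block $\gamma$ has
$\|\gamma\|_1\le D$. Bounding the first two blocks as in Lemma~\ref{convex}, we get
\[
\ip{\nabla f(\theta^r)}{\theta^r-\theta}
\le\frac{C\nu}2(\Delta_1^r+\Delta_2^r)+D\Delta_3^r+\|\gamma^r\|_1\Delta_5^r
\le E\widetilde\Delta^r .
\]
Hence $h_r\le E\widetilde\Delta^r$. An update $r<k$ that increases $\|\gamma\|_1$
has slope $\widetilde\Delta^r$. By \eqref{descent}, it satisfies
\[
s_r\le2E\,\frac{h_r-h_{r+1}}{h_r}\le2E\log\frac{h_r}{h_{r+1}} .
\]
Summing gives $\|\gamma^r\|_1\le2E\log(h_0/h_r)$ for all $r\le k$.

Define levels as in Appendix~\ref{app:upper}. At level $m$ we have
$1+\|\gamma^r\|_1/\omega\le3mE/\omega$, so
\[
\sigma_r\ge\frac{\widetilde\Delta^r}{1+\|\gamma^r\|_1/\omega}
\ge\frac{2^{-m}H\omega}{3mE^2}.
\]
By Lemma~\ref{count} and $R^2E^2\le H$, the number of regular updates $r<k$ of
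level $m$ is at most
\[
3n\big(1+18(E/\omega)^2m^22^m\big)\le57n(E/\omega)^2m^22^m .
\]
All iterations before $k$ have level at most $M$. Summing over $m$ and using
\eqref{drop} with $\bar n=n$ gives $k\le228\,n(E/\omega)^2M^22^M$. \qed

\end{document}
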